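\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\pf}[1][Proof]{\noindent\textit{#1.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Thouless-Anderson-Palmer equation for deterministic quasirandom\\
three-body interaction at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Thouless-Anderson-Palmer (TAP) equation describes one network with fixed
couplings, but its Onsager reaction term is usually computed from a random
ensemble. We dispense with the ensemble for networks of bounded analog neurons
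with two- and three-body interaction at high temperature. The three-body tensor
is deterministic. Its structure enters the error bounds through one explicit
invariant $\delta$, formed by contracting eight copies of the tensor along the
edges of a cube. We prove that the free energy, mean activities and pair
correlations agree with those given by a self-consistently renormalized pairwise
network, up to powers of $\delta$ per neuron, and we evaluate the relative
entropy between the two networks. If the renormalized pair couplings are also
delocalized, uniformly in the state, the problem closes into a single-neuron TAP
equation. The invariant $\delta$ tends to zero for the Hebb rule with $O(N^2)$
independent symmetric sub-Gaussian binary patterns, even when the neurons within
a pattern are dependent. The proofs rest on a comparison principle that reduces
the accuracy of a trial free energy to the consistency of its own linear
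response.
\end{abstract}
\maketitle

The TAP equation \cite{TAP} replaces a stochastic network by a deterministic
one, at the price of an Onsager reaction term. This term can be obtained by the
cavity method \cite{MPV}, by the Plefka expansion \cite{Plefka}, or from the
self-consistent signal-to-noise analysis \cite{SF}. For the Hopfield model with
three-body interaction, Ichiki and Shiino \cite{IS} found that two cavities are
needed. The reaction term then has two sources, the variance of the cavity field
and the pair correlations of the other neurons. Their sum takes the form known
for Gaussian couplings \cite{Rieger}.

These calculations use the statistics of the couplings. For two-body interaction
the answer depends on the ensemble \cite{PP}, and Opper and Winther \cite{OW}
proposed adaptive TAP equations that read it off from the given matrix. Proofs
of TAP equations are available for Gaussian couplings \cite{Tal,AJ} and for
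orthogonally invariant matrices \cite{FLS}. Message passing with semirandom
matrices \cite{DLS} and a TAP variational formula for two-spin models with a
general matrix \cite{BBF} have also been studied. For deterministic couplings of
any order, naive mean field theory has been justified in regimes where the
reaction term is negligible \cite{NMF}. A small Hessian is known to give rapid
mixing \cite{AJKPV}, but this does not identify the free energy. We know of no
proved mean field formula for a deterministic three-body tensor whose reaction
term is extensive.

The purpose of this paper is to prove such a formula at high temperature.
Theorem~\ref{thm1} shows that pair correlations account for the entire effect of
a quasirandom three-body tensor, on top of a pairwise network that may be dense,
sparse or a lattice. Theorem~\ref{thm2} closes the equations at the level of
single neurons under a further delocalization condition. Both are inequalities
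at finite $N$, uniform in the neuron potentials and external fields.

Several ingredients have earlier sources. The functional we use combines the
two-loop effective action of field theory \cite{CJT}, familiar from mode
coupling theory \cite{MCT}, with the adaptive TAP free energy \cite{OW}. We
compare it with the true free energy along stochastic localization \cite{Eldan},
and we bound cumulants with the Polchinski equation \cite{BB}. TAP estimates
have been followed along related processes in algorithms for random couplings
\cite{AMS}. Testing randomness by a single diagram is an idea from the theory of
quasirandom graphs \cite{CGW}.

We consider $N$ neurons $x_i\in[-1,1]$ with arbitrary single-neuron probability
measures $\nu_i$, none of them a point mass. Potentials and external fields are
included in $\nu=\bigotimes_i\nu_i$, and Ising spins are allowed. With the
inverse temperature absorbed into the couplings, the equilibrium state is
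\begin{equation}
\mu(\rmd x)=\frac{1}{Z}e^{H(x)}\nu(\rmd x),\qquad
H(x)=\frac12\sum_{i,j}A_{ij}x_ix_j+\frac16\sum_{i,j,k}J_{ijk}x_ix_jx_k .
\end{equation}
Here $A$ and $J$ are symmetric and deterministic. The mean and covariance of
$\mu$ are denoted by $m^*$ and $C^*$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\|\cdot\|_p$ for the Schatten norms, $\circ$ for the entrywise product and
$D(\cdot\|\cdot)$ for relative entropy. Matrices carry the Frobenius inner
product. Let $J_i$ be the matrix $(J_{ijk})_{j,k}$ and put $J(u)=\sum_iu_iJ_i$.
The map $u\mapsto J(u)$ is denoted by $\bJ$, so that $(\bJ^TC)_i=\tr J_iC$. The
strength and the structure of $J$ are measured by
\begin{equation}
\lambda=\max_{x\in[-1,1]^N}\|J(x)\|,\qquad
\delta=\Bigl(\frac1N\sum_{i,j,k,l}\bigl[\tr J_iJ_jJ_kJ_l\bigr]^2\Bigr)^{1/8}.
\label{ld}
\end{equation}
The sum in Eq.~(\ref{ld}) is the cube diagram. We call a sequence of tensors
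quasirandom if $\delta\to0$.

For a vector $m$ and a symmetric matrix $C$ define
\begin{align}
\Sigma(C)_{ij}&=\tfrac12\tr(J_iCJ_jC),\\
E(m,C)&=H(m)+\tfrac12\tr[(A+J(m))C]+\tfrac16\tr[\Sigma(C)C],\\
f(m,C)&=\partial_mE=\nabla H(m)+\tfrac12\bJ^TC,\\
Q(m,C)&=2\,\partial_CE=A+J(m)+\Sigma(C).
\end{align}
The renormalized pairwise network is
\begin{equation}
\rho(\rmd x)\propto
\exp\Bigl[f\cdot(x-m)+\tfrac12(x-m)^TQ(x-m)\Bigr]\nu(\rmd x).
\label{rho}
\end{equation}
We call $(m,C)$ self-consistent if $\rho$ has mean $m$ and covariance $C$, and we
then put $\Phi=E(m,C)-D(\rho\|\nu)$.

\begin{theorem}\label{thm1}
For each $0\le r<1/2$ there are $\lambda_0,c>0$, depending only on $r$, with the
following property. If $\|A\|\le r$ and $\lambda\le\lambda_0$, there is exactly
one self-consistent pair with $\|C\|\le k:=2/(1-2r)$, and
\begin{gather}
|\log Z-\Phi|\le c\,\delta^{1/3}N,\label{t1a}\\
|m^*-m|\le c\,\delta^{1/6}\sqrt N,\qquad
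\|C^*-C\|_1\le c\,\delta^{1/6}N,\label{t1b}\\
\bigl|D(\mu\|\rho)-\tfrac16\tr[\Sigma(C)C]\bigr|\le c\,\delta^{1/6}N.\label{t1c}
\end{gather}
\end{theorem}

Some condition on $\delta$ is needed. For $N/3$ disjoint triples of Ising spins
with coupling $\beta$ and no field, $\Phi=N\beta^2/6$, whereas
$\log Z=(N/3)\log\cosh\beta$.

We begin the proof with a comparison principle, which holds at any temperature.
Below, $c$ denotes constants that may change from line to line and do not depend
on $N$ or $\nu$. For $t\ge0$ and $y\in\R^N$ define the unnormalized product
measure and partition function
\begin{equation}
\nu_{t,y}(\rmd x)=e^{y\cdot x-t|x|^2/2}\nu(\rmd x),\qquad
Z(t,y)=\int e^{H}\rmd\nu_{t,y}.
\end{equation}

\begin{lemma}\label{cmp}
Let $H$ be $L\sqrt N$-Lipschitz on $[-1,1]^N$, let $0\le\epsilon\le1$, and let
$\Phi(t,y)$ be smooth. Suppose that for each $(t,y)$ there is a probability
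measure $\rho\propto e^G\nu_{t,y}$, with $G$ also $L\sqrt N$-Lipschitz, whose
mean $m$ and total variance $\tau=\sum_i\mathrm{Var}_\rho\,x_i$ satisfy

(i) $\nabla_y\Phi=m$ and $\partial_t\Phi=-(\tau+|m|^2)/2$;

(ii) $|\Phi+D(\rho\|\nu_{t,y})-H(m)|\le L\tau$;

(iii) $|\Delta_y\Phi-\tau|\le L\epsilon N$.

\noindent Then $|\log Z-\Phi(0,0)|\le c(L)\,\epsilon^{1/3}N$.
\end{lemma}

\pf We may assume $\epsilon>0$. Let $\eta_t$ be a standard Brownian motion in
$\R^N$. By (i) and (iii), the residual
$\partial_t\Phi+\frac12\Delta\Phi+\frac12|\nabla\Phi|^2$ is at most
$L\epsilon N$ in absolute value. By It\^o's formula,
$\Phi(T,\eta_T)-\Phi(0,0)$ is the time integral of this residual plus the
logarithm of the exponential martingale with bounded integrand $m$. Hence
\begin{equation}
\bigl|\log\E e^{\Phi(T,\eta_T)}-\Phi(0,0)\bigr|\le L\epsilon NT,
\qquad\text{while}\qquad \E Z(T,\eta_T)=Z.
\label{ito}
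\end{equation}

We next compare $\Phi$ and $\log Z$ at time $T$. Fix $y$. Let $Z^0(y)$ be the
mass of $\nu_{T,y}$, let $\pi$ be its normalization, and let
$\mu_y\propto e^H\pi$. Put
\[
\Psi(y)=\log\E_\pi e^{T|x-y/T|^2/4}\ge0,\qquad d^2=4(2LN+\Psi)/T .
\]
Each of $\pi,\mu_y,\rho$ has relative entropy at most $2LN$ with respect to
$\pi$. The entropy inequality therefore gives $\E|x-y/T|^2\le d^2$ under all
three measures. Consequently the three expectations of $H$, and likewise those
of $G$, differ by at most $2L\sqrt N d$. Moreover
$\tau\le\min(N,d^2)\le\sqrt Nd$ and $|H(m)-\E_\rho H|\le L\sqrt Nd$. Jensen's
inequality gives
\[
0\le D(\rho\|\pi)\le\E_\rho G-\E_\pi G,\qquad
\E_\pi H\le\log\E_\pi e^H\le\E_{\mu_y}H .
\]
Using (ii), we find that both $\Phi(T,y)$ and $\log Z(T,y)$ equal
$\log Z^0+\E_\pi H+O(\sqrt Nd)$. Their difference $\chi(y)$ thus obeys
\begin{equation}
|\chi|\le cT^{-1/2}(N+\Psi).\label{term}
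\end{equation}

Let $\E^*$ and $\E^0$ be the expectations obtained by weighting the law of
$y=\eta_T$ with $Z(T,y)/Z$ and $Z^0(y)$, respectively. The first weight is at
most $e^{2LN}$ times the second. Under $\E^0$ we have $y=Tx+\eta_T$ with
$x\sim\nu$, and $\pi$ is the conditional law of $x$. Therefore
$\E^0e^\Psi=\E e^{|\eta_T|^2/4T}=2^{N/2}$ and $\E^*e^\Psi\le e^{cN}$. For
$T\ge T_0(L)$, Eq.~(\ref{term}) and Jensen's inequality give
$|\log\E^*e^\chi|\le cNT^{-1/2}$. Finally
$\E e^{\Phi(T,\eta_T)}=Z\,\E^*e^\chi$. Combining this with Eq.~(\ref{ito}) and
taking $T=T_0\epsilon^{-2/3}$ proves the lemma.\done

It remains to compute a linear response, and this is where the cube enters. For
symmetric $C$ let $\cT_C=\sum_{i,j}C_{ij}J_i\otimes J_j$, acting on matrices by
$Y\mapsto\sum_{i,j} C_{ij}J_iYJ_j$, and put $\cT=\cT_I$. With a dot denoting a
first variation, the symmetry of $J$ gives
\begin{equation}
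2\Sigma(C)=\bJ^T(C\otimes C)\bJ,\qquad \dot\Sigma=\cT_C\dot C,\qquad
\dot\Sigma z=\bJ^T\bigl(\dot CJ(z)C\bigr)\quad(z\in\R^N).
\label{ids}
\end{equation}
For $N\times N$ matrices $U,U'$ with columns $u_l,u'_l$, define
$\Pi_{U,U'}e_l=u_l\otimes u'_l$. This map is $U\otimes U'$ composed with an
isometry, so $\|\Pi_{U,U'}\|\le\|U\|\,\|U'\|$.

\begin{lemma}\label{cube}
We have $\|\bJ\|\le\lambda$, $\delta\le\lambda$, $\|\cT_C\|\le\lambda^2\|C\|$
and $\|\cT_C\|_4\le\delta^2N^{1/4}\|C\|$. If $U,U',W$ are $N\times N$
contractions, then
\begin{equation}
\sum_{l,l'}W_{ll'}^2\,|J(u_l)u'_{l'}|^2\le\delta^2N .\label{key}
\end{equation}
In particular, $\|\bJ^T\Pi_{U,U'}\|_2\le\delta\sqrt N$.
\end{lemma}

\pf For a uniform sign vector $s$ we have
$\bJ^T\bJ=\sum_iJ_i^2=\E J(s)^2\preceq\lambda^2I$. The Cauchy-Schwarz inequality
applied to $\langle Y',\cT_CY\rangle=\sum C_{ij}\langle J_iY',YJ_j\rangle$ then
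bounds $\|\cT_C\|$. Put $\Box_{ijkl}=\tr J_iJ_jJ_kJ_l$. Since $\cT_C$ is
symmetric,
\[
\|\cT_C\|_4^4=\langle\Box,C^{\otimes4}\Box\rangle\le\|C\|^4\delta^8N,
\]
with equality for $C=I$. As $\|\cT\|_2=\|\bJ^T\bJ\|_2\le\lambda^2\sqrt N$, we
obtain $\delta^8N\le\|\cT\|^2\|\cT\|_2^2\le\lambda^8N$.

Next, $|J(u)u'|^2=\langle u\otimes u,\cT(u'\otimes u')\rangle$. The left side of
Eq.~(\ref{key}) is therefore
$\langle W\circ W,\Pi_{U,U}^T\cT\Pi_{U',U'}\rangle$. Since $\|W\circ W\|\le1$,
H\"older's inequality bounds it by $N^{3/4}\|\cT\|_4=\delta^2N$. The last
assertion is the case $W=I$.\done

The next lemma says that the higher cumulants of a pairwise network are almost
orthogonal to a quasirandom tensor. We regard the third cumulant $\kappa_3$ as a
map from vectors to matrices, and the fourth cumulant $\kappa_4$ as a map from
matrices to matrices.

\begin{lemma}\label{cum}
Let $\|Q\|\le r'<1/2$ and $g\in\R^N$. The probability measure proportional to
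$e^{g\cdot x+x^TQx/2}\nu(\rmd x)$ has covariance of norm at most $1/(1-2r')$,
and
\[
\|\kappa_3\|+\|\kappa_4\|\le c(r'),\qquad
\|\bJ^T\kappa_3\|_2+\|\bJ^T\kappa_4\|_2\le c(r')\,\delta\sqrt N .
\]
\end{lemma}

\pf Put $P=Q+r'I$, so that $0\preceq P\preceq2r'I$. For $0\le s\le1$ define
\[
\Lambda_s(g)=\log\int e^{g\cdot x+sx^TPx/2-r'|x|^2/2}\nu(\rmd x),\qquad
\kappa_n=\nabla^n\Lambda_s .
\]
Then $2\partial_s\Lambda=\tr(P\nabla^2\Lambda)+\nabla\Lambda^TP\nabla\Lambda$.
Let $\mathcal L=\frac12\tr(P\nabla^2)+\nabla\Lambda^TP\nabla$. Differentiation
in $g$ gives
\begin{align*}
(\partial_s-\mathcal L)\kappa_2&=\kappa_2P\kappa_2,\\
(\partial_s-\mathcal L)\kappa_3&=\sum_{3\ \rm legs}\kappa_2P\kappa_3,\\
(\partial_s-\mathcal L)\kappa_4&=\sum_{4\ \rm legs}\kappa_2P\kappa_4
+\sum_{3\ \rm pairings}\kappa_3P\kappa_3,
\end{align*}
where $P$ joins one leg of each factor. The operator $\mathcal L$ generates a
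diffusion, and all functions involved are smooth and bounded at fixed $N$. By
Duhamel's formula, for any tensor norm, the supremum over $g$ of the norm of
$\kappa_n$ is at most its value at $s=0$ plus the time integral of the
corresponding supremum for the right side. At $s=0$ the measure is a product, so
the cumulants are diagonal with bounded entries. The first equation now gives
$\|\kappa_2\|\le1/(1-2r's)$.

For the other two equations we use the norms whose unit balls are the convex
hulls of the tensors
\begin{equation}
\sum_lu^1_l\otimes u^2_l\otimes u^3_l,\qquad
\sum_{l,l'}W_{ll'}\,u^1_l\otimes u^2_l\otimes u^3_{l'}\otimes u^4_{l'},
\label{atoms}
\end{equation}
and of their leg permutations. Here $W$ and the matrices $U^a$ with columns
$u^a_l$ range over all contractions. Acting on one leg by a matrix multiplies
these norms by at most its operator norm. Joining two tensors of the first kind
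through a contraction gives a tensor of the second kind. The initial cumulants
have bounded norm, so Gronwall's inequality bounds first $\kappa_3$ and then
$\kappa_4$ by $c(r')$.

It is thus enough to check the assertions for the tensors (\ref{atoms}). As a
map, the first is $\Pi_{U^1,U^2}(U^3)^T$. Depending on how its legs are grouped,
and up to swaps within a group, the second is
\[
\Pi_{U^1,U^2}W\,\Pi_{U^3,U^4}^T\qquad\text{or}\qquad
(U^1\otimes U^3)\,\widehat W\,(U^2\otimes U^4)^T,
\]
where $\widehat W$ is the diagonal operator with the $N^2$ entries $W_{ll'}$.
All these maps are contractions. After composition with $\bJ^T$, Lemma~\ref{cube}
bounds their Frobenius norms by $\delta\sqrt N$; the last case is
Eq.~(\ref{key}).\done

\pf[Proof of Theorem~\ref{thm1}] Put $r'=(1+2r)/4$, so that $k=1/(1-2r')$. To
leave room for perturbations, we prove existence, uniqueness and
Eq.~(\ref{t1a}) under the weaker conditions $\|A\|\le(r+r')/2$ and
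$\lambda\le2\lambda_0$.

Let $\mathcal X$ be the convex set of pairs with $m\in[-1,1]^N$ and
$0\preceq C\preceq kI$, with the distance given by $|m|+\|C\|_2$. Map $(m,C)$ to
the mean $m'$ and covariance $C'$ of the measure (\ref{rho}). For small
$\lambda_0$ we have $\|Q\|\le r'$ on $\mathcal X$, so Lemma~\ref{cum} shows that
$\mathcal X$ is mapped into itself. A variation of $(m,C)$ changes the exponent
in Eq.~(\ref{rho}), up to a constant, by
$w\cdot(x-m')+\frac12(x-m')^T\dot Q(x-m')$, where
\begin{equation}
\dot Q=\bJ\dot m+\cT_C\dot C,\qquad
w=\tfrac12\bJ^T\dot C-\Sigma\dot m+\dot Q(m'-m).\label{var1}
\end{equation}
The resulting variation of the image is
\begin{equation}
\dot m'=C'w+\tfrac12\kappa_3^T\dot Q,\qquad
\dot C'=\kappa_3w+(C'\otimes C')\dot Q+\tfrac12\kappa_4\dot Q.\label{var2}
\end{equation}
Lemma~\ref{cube}, Eq.~(\ref{ids}) and $\|J(m'-m)\|\le2\lambda$ give
$|w|+\|\dot Q\|_2\le c\lambda(|\dot m|+\|\dot C\|_2)$. By Lemma~\ref{cum} the map
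is a contraction for small $\lambda_0$, uniformly in $\nu$. Its unique fixed
point depends smoothly on the parameters by the implicit function theorem.

The value $\Phi$ is a stationary value of
\[
\log\int e^{g\cdot x+x^TQx/2}\rmd\nu-g\cdot m-\tfrac12\tr[Q(C+mm^T)]+E(m,C)
\]
in the independent variables $g,Q,m,C$, attained at $g=f-Qm$. Hence only
explicit dependence matters when we differentiate $\Phi$ with respect to a
parameter. Replace $\nu$ by $\nu_{t,y}$ to define $\Phi(t,y)$. Condition (i) of
Lemma~\ref{cmp} follows, with $\tau=\tr C$. Condition (ii) holds because
$|E-H(m)|\le c\tr C$. The Lipschitz conditions hold because
$|f|\le c\sqrt N$ and $\|Q\|\le r'$.

To verify (iii), let dots now denote derivatives of the fixed point in $y$,
viewed as linear maps on $\R^N$. The contraction estimate shows that
$\dot m,\dot C,\dot Q$ have operator norms at most $c$. Equations~(\ref{var1})
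and (\ref{var2}) hold without primes, with
\[
w=I+\tfrac12\bJ^T\dot C-\Sigma\dot m .
\]
Write $\approx$ for equality up to $c\delta\sqrt N$ in Frobenius norm. Since
$\dot C$ has rank at most $N$,
\begin{equation}
\|\cT_C\dot C\|_2\le\|\cT_C\|_4\|\dot C\|_4\le c\delta^2\sqrt N,
\qquad\text{so}\qquad\dot Q\approx\bJ\dot m.\label{ladder}
\end{equation}
Lemma~\ref{cum} then gives
\[
\dot m\approx Cw,\qquad
\bJ^T\dot C\approx\bJ^T(C\otimes C)\bJ\dot m=2\Sigma\dot m .
\]
The two corrections in $w$ therefore cancel, which leaves $w\approx I$ and
$\dot m\approx C$. Thus $|\Delta\Phi-\tr C|\le c\delta N$, and Lemma~\ref{cmp}
proves Eq.~(\ref{t1a}).

For the remaining assertions, add to $H$ the term $sH'$, where
\[
H'(x)=u\cdot x+\tfrac12x^TBx+\tfrac{\theta}{6}\sum J_{ijk}x_ix_jx_k,\qquad
|u|\le\sqrt N,\quad\|B\|\le1,\quad|\theta|\le1 .
\]
The linear part is absorbed into $\nu$, and Eq.~(\ref{t1a}) remains valid for
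$|s|\le s_0(r)$. At $s=0$ stationarity gives
\[
\partial_s\Phi=u\cdot m+\tfrac12\tr[B(C+mm^T)]
+\theta\Bigl(\tfrac16m^TJ(m)m+\tfrac12\tr[J(m)C]+\tfrac13\tr[\Sigma C]\Bigr).
\]
The partial derivative of the contraction map in $s$ has norm at most
$c\sqrt N$, so the same holds for the derivative of its fixed point. It follows
that $|\partial_s^2\Phi|\le cN$. Since $\log Z$ is convex in $s$, difference
quotients at $s=\pm s_0\delta^{1/6}$ yield
\begin{equation}
\bigl|\E_\mu H'-\partial_s\Phi|_{s=0}\bigr|\le c\,\delta^{1/6}N.\label{conv}
\end{equation}
(If $\delta=0$, let $s\to0$.) Taking suprema over $u$ and $B$ proves
Eq.~(\ref{t1b}).

Finally, let $G$ be the exponent in Eq.~(\ref{rho}). The definitions give
\[
D(\mu\|\rho)=\E_\mu H-E(m,C)+(\Phi-\log Z)+(\E_\rho G-\E_\mu G).
\]
The last two brackets are $O(\delta^{1/6}N)$ by Eqs.~(\ref{t1a}) and
(\ref{t1b}). Equation~(\ref{conv}) with $H'=H$ gives
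$\E_\mu H-E=\frac16\tr[\Sigma C]+O(\delta^{1/6}N)$. This proves
Eq.~(\ref{t1c}).\done

Equation~(\ref{t1c}) measures what a pairwise description misses. Let
$\rho'\propto e^{g\cdot x+x^TQ'x/2}\nu$ with $|g|\le L\sqrt N$ and
$\|Q'\|\le L$. The function $\log(\rmd\rho/\rmd\rho')$ is quadratic and has
nonnegative mean under $\rho$. Equation~(\ref{t1b}) therefore gives
$D(\mu\|\rho')\ge D(\mu\|\rho)-c(1+L)\delta^{1/6}N$. Within this class of
competitors, $\frac16\tr[\Sigma C]$ is thus the third-order connected
information of Ref.~\cite{SSBB}, up to the stated error.

We now pass from pairs to single neurons. Put $V=\Diag(v)$ and consider
\begin{gather}
\rho_i(\rmd x)\propto e^{a_ix+b_ix^2/2}\nu_i(\rmd x)
\quad\text{has mean $m_i$ and variance $v_i$},\label{tap1}\\
a_i=(Am)_i+\tfrac12m^TJ_im+\tfrac12\tr(J_iC)-b_im_i,\label{tap2}\\
C^{-1}=V^{-1}+\Diag(b)-A-J(m)-\Sigma(C),\qquad C_{ii}=v_i.\label{tap3}
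\end{gather}
This is the TAP equation. The last two terms of Eq.~(\ref{tap2}) form the
reaction term, one coming from pair correlations and the other from the cavity
variance $b_i$. The associated free energy is
\begin{equation}
\Phi_{\rm TAP}=E(m,C)-\sum_iD(\rho_i\|\nu_i)+\tfrac12\log\det(V^{-1}C).
\end{equation}
Write $C=V+V\Theta V$, where $\Theta$ has zero diagonal, and put
$S=\Theta+\Diag(b)$. Equation~(\ref{tap3}) then becomes
\begin{equation}
S=Q(m,C)+\Theta V\Theta(I+V\Theta)^{-1},\label{S}
\end{equation}
which also makes sense when some $v_i$ vanish. The entries $\Theta_{ij}$ are the
renormalized pair couplings.

\begin{theorem}\label{thm2}
There are absolute constants $\lambda_1,c>0$ such that the following holds when
$\|A\|\le\lambda_1$ and $\lambda\le\lambda_1$. For each $m\in[-1,1]^N$ and
$v\in[0,1]^N$, Eq.~(\ref{S}) has a unique symmetric solution with
$\|S\|\le3\lambda_1$. Define
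\[
\omega=\sup_{m,v}\Bigl(\frac1N\sum_{i,j}\Theta_{ij}^4\Bigr)^{1/2},\qquad
\epsilon=\delta+\omega .
\]
Equations~(\ref{tap1})--(\ref{tap3}) have a unique solution with
$\|S\|\le3\lambda_1$. It is the limit of a geometrically convergent iteration,
and
\begin{equation}
|\log Z-\Phi_{\rm TAP}|\le c\,\epsilon^{1/3}N,\qquad
|m^*-m|\le c\,\epsilon^{1/6}\sqrt N,\qquad
\|C^*-C\|_1\le c\,\epsilon^{1/9}N.\label{t2}
\end{equation}
\end{theorem}

\pf If $\|S\|\le3\lambda_1$, then $\|\Theta\|\le6\lambda_1$, and for small
$\lambda_1$ we have $0\preceq C\preceq2I$. The right side of Eq.~(\ref{S}) then
has norm at most $2\lambda_1+c\lambda_1^2\le3\lambda_1$. By Lemma~\ref{cube} it
is $c\lambda_1$-Lipschitz in $(m,v,S)$ for the Euclidean and Frobenius norms.
This proves the first assertion. It also follows that
$\omega\le36\lambda_1^2$, so we may assume $\epsilon\le1$.

To solve the full system, first update $S$ by Eq.~(\ref{S}), then $a$ by
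Eq.~(\ref{tap2}) with the new $b$, and then $(m,v)$ by Eq.~(\ref{tap1}). The mean
and variance of $\rho_i$ have bounded derivatives in $(a_i,b_i)$. The update is
therefore $c\lambda_1$-Lipschitz, uniformly in $\nu$, and hence a contraction.
Its fixed point is smooth in the parameters.

The value $\Phi_{\rm TAP}$ is a stationary value, in the independent variables
$a,b,m,C$, of
\[
\sum_i\Bigl[\log\int e^{a_ix+b_ix^2/2}\rmd\nu_i-a_im_i
-\tfrac12b_i(C_{ii}+m_i^2)-\tfrac12\log C_{ii}\Bigr]
+\tfrac12\log\det C+E(m,C).
\]
Replace $\nu$ by $\nu_{t,y}$ and apply Lemma~\ref{cmp} with
$\rho=\bigotimes_i\rho_i$. The Lipschitz conditions and (i) follow as before.
For (ii) we also use
$|\log\det(I+V\Theta)|\le2\|V^{1/2}\Theta V^{1/2}\|_1\le c\tr V$.

For (iii), let dots again denote derivatives in $y$, all of bounded operator
norm, and let $\approx$ allow a Frobenius error $c\epsilon\sqrt N$. Put
$P=Q-\Diag(b)$ and $M=I+V\Theta$. Then
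\[
\Theta=P(I-VP)^{-1},\qquad C=MV=(I-VP)^{-1}V,
\]
and differentiation gives
\begin{align}
\dot\Theta&=M^T\bigl(\dot Q-\Diag\dot b\bigr)M+\Theta\,\Diag(\dot v)\,\Theta,
\label{dth}\\
\dot C&=C\dot QC+M\Diag(\dot v-V^2\dot b)M^T.\label{dC}
\end{align}
As in Eq.~(\ref{ladder}), $\dot Q\approx\bJ\dot m$. The diagonal of
$\dot\Theta$ vanishes, so Eq.~(\ref{dth}) yields
\[
\dot b=\Pi_{M,M}^T\dot Q+(\Theta\circ\Theta)(\dot v-V^2\dot b)\approx0 .
\]
Here the first term is controlled by Lemma~\ref{cube}, and the second by
$\|\Theta\circ\Theta\|_2\le\omega\sqrt N$. The last term of Eq.~(\ref{dC}) is
$\Pi_{M,M}(\dot v-V^2\dot b)$, so Lemma~\ref{cube} also gives
$\bJ^T\dot C\approx2\Sigma\dot m$. Differentiating Eqs.~(\ref{tap2}) and
(\ref{tap1}), we find
\[
\dot a\approx P\dot m,\qquad \dot m\approx V(I+\dot a).
\]
Hence $\dot m\approx(I-VP)^{-1}V=C$. This verifies (iii) and proves the first
bound in Eq.~(\ref{t2}).

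The number $\epsilon$ does not depend on $\nu$. We may therefore repeat the
convexity argument leading to Eq.~(\ref{conv}) with $H'=u\cdot x$ and with
$H'=|x|^2/2$, absorbing both into $\nu$. This gives the bound on $m^*-m$, as well
as $|\tr F|\le c\epsilon^{1/6}N$ for the matrix
$F=\E_\mu xx^T-C-mm^T$.

For the covariance, let $0\preceq B\preceq I$, $0<s\le1$ and
$y_t=B^{1/2}\eta_t$. Then $\E_\mu e^{sx^TBx/2}=\E Z(0,y_s)/Z$, and we may replace
$\log Z(0,\cdot)$ by $\Phi_{\rm TAP}(0,\cdot)$ with error $c\epsilon^{1/3}N$. Put
$\psi(y)=\frac12\tr[B(C+mm^T)]$, evaluated at the solution in the field $y$. This
function is $c\sqrt N$-Lipschitz. By It\^o's formula and $\dot m\approx C$,
\[
\log\E e^{\Phi_{\rm TAP}(0,y_s)}-\Phi_{\rm TAP}(0,0)\le c\epsilon N
+\log\widetilde\E\exp\int_0^s\psi(y_t)\,\rmd t,
\]
where under $\widetilde\E$ the process $\eta$ has a drift of norm at most
$\sqrt N$. Gaussian concentration for the supremum of Brownian motion bounds the
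last term by $s\psi(0)+cs^{3/2}N$. Jensen's inequality now gives
$\tr BF\le c(\epsilon^{1/3}/s+\sqrt s)N$, and optimizing over $s$ gives
$\tr BF\le c\epsilon^{1/9}N$. Choose $B$ to be the projection onto the positive
part of $F$. Together with the bound on $\tr F$, this yields
$\|F\|_1\le c\epsilon^{1/9}N$. The bound on $m^*-m$ completes the proof.\done

The quantities $\delta$ and $\omega$ depend only on the couplings. We next show
that they are small in natural examples.

\begin{proposition}\label{ex}
(a) Let $\xi^1,\dots,\xi^n$, with $n\le\alpha N^2$, be independent copies of a
random vector $\xi\in\{\pm1\}^N$. Assume that $\xi$ and $-\xi$ have the same law
and that $\E e^{u\cdot\xi}\le e^{\sigma^2|u|^2/2}$ for all $u$. Let
$J_{ijk}=\beta N^{-2}\sum_{p}\xi^p_i\xi^p_j\xi^p_k$ for distinct $i,j,k$, and
$J_{ijk}=0$ otherwise. For fixed $\alpha,\sigma$, with probability tending to
one,
\[
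\max_{|z|\le\sqrt N}\|J(z)\|\le c(\alpha,\sigma)\beta,\qquad
\delta\le\beta N^{-1/9}.
\]
(b) Let $\|A\|\le\lambda_1$ and $\max_{|z|\le\sqrt N}\|J(z)\|\le\lambda_1$, and
let $O$ be Haar distributed in $SO(N)$. The couplings of $H(Ox)$ have the same
$\delta$ as those of $H$, and they satisfy $\omega\le cN^{-1/2}\log N$ with
probability tending to one.
\end{proposition}

\pf (a) By homogeneity take $\beta=1$. First consider
$\tilde J=N^{-2}\sum_p(\xi^p)^{\otimes3}$. For a unit vector $u$ put
$Y=(u\cdot\xi)^3$ and $\theta=1/(4\sigma^2\sqrt N)$. Since
$\theta|Y|\le(u\cdot\xi)^2/4\sigma^2$, symmetry and the sub-Gaussian bound give
\[
\E e^{\theta Y}\le1+\theta^2\E\bigl[Y^2e^{\theta|Y|}\bigr]\le1+c/N .
\]
The Chernoff bound, a net of the unit sphere of size $e^{cN}$, and polarization
now show that $\|\tilde J(u)\|\le cN^{-1/2}$ for all unit $u$, with high
probability.

Split the operator $\cT$ of $\tilde J$ into terms containing one pattern twice
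and terms containing two distinct patterns. The first part has squared Frobenius
norm $N^{-6}\sum_{p,p'}(\xi^p\cdot\xi^{p'})^4$. Its mean is bounded, because
$\E(\xi\cdot\xi')^4\le cN^2$ for an independent copy $\xi'$. The second part is
$4\,\E_K\sum_i\tilde J^K_i\otimes\tilde J^{K^c}_i$, where $K$ is a uniformly
random subset of the patterns and $\tilde J^K$ uses only the patterns in $K$. By
independence, for fixed $K$,
\[
\E\Bigl\|\sum_i\tilde J^K_i\otimes\tilde J^{K^c}_i\Bigr\|_4^4
=\langle\E\Box^K,\E\Box^{K^c}\rangle .
\]
By symmetry, only terms in which each pattern occurs an even number of times
contribute to $\E\Box^K$. There are three types.
\begin{itemize}
\item Four equal patterns contribute Frobenius norm at most
$nN^{-2}\le\alpha$.
\item The crossing pairing contributes at most
$n^2N^{-6}\E(\xi\cdot\xi')^4\le c$.
\item Each adjacent pairing contributes at most $n^2N^{-6}\|\mathcal M^2\|_2$,
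where $\mathcal M=\E(\xi\otimes\xi)(\xi\otimes\xi)^T$. This is bounded, since
$\|\mathcal M^2\|_2\le\|\mathcal M\|_2^2=\E(\xi\cdot\xi')^4$.
\end{itemize}
Thus $\E\|\cT\|_4\le c$ for $\tilde J$.

It remains to remove the entries with repeated indices. They are
$\tilde J_{iik}=s_k$, where $s=N^{-2}\sum_p\xi^p$, and $|s|\le cN^{-1/2}$ with
high probability. Removing them changes $\|\tilde J(u)\|$ by at most
$5|s|\,|u|$. It changes the tensor by $O(1)$ in Frobenius norm, and hence changes
$\cT$ by $O(1)$ in Frobenius norm. Since $\delta^2=N^{-1/4}\|\cT\|_4$, Markov's
inequality proves (a).

(b) The cube diagram is rotation invariant. For the rotated couplings,
Eq.~(\ref{S}) reads
\[
S=O^T\bigl[A+J(z)+\Sigma(OCO^T)\bigr]O+\Theta V\Theta(I+V\Theta)^{-1},
\]
with $z=Om$. Treat $z$ as a free parameter with $|z|\le\sqrt N$. The contraction
argument above shows that $S$ is $c$-Lipschitz in $(O,z,v)$. Replacing $O$ by
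$OU$, where $U\in SO(N)$ is diagonal, replaces $S$ by $USU$. Hence
$\E\Theta_{ij}=0$ for $N\ge3$.

A $1$-Lipschitz function on $SO(N)$ deviates from its mean by more than $t$ with
probability at most $2e^{-Nt^2/c}$ \cite{Meckes}. Applied to each entry, this
gives $\E\sum_{i,j}\Theta_{ij}^4\le c$. Apply it again to
$(\sum_{i,j}\Theta_{ij}^4)^{1/4}$ with $t=c\sqrt{\log N}$. A union bound over a
$1$-net of the pairs $(z,v)$, of size $e^{O(N\log N)}$, proves (b).\done

By part (a), Theorem~\ref{thm1} applies to the three-body Hebb rule at small
$\beta$, without independence between neurons. It applies simultaneously to all
$A$ with $\|A\|\le r$ and all $\nu_i$, including those chosen with knowledge of
the patterns. By part (b), a generic rotation of such couplings, together with
any $A$ of small norm, also falls under Theorem~\ref{thm2} with
$\epsilon\to0$.

As a formal check, which is not used in the proofs, take patterns with
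independent entries, $n=\alpha N^2$ and $A=0$. Put $q=N^{-1}\sum_im_i^2$ and
$\hat q-q=N^{-1}\sum_iv_i$. Keeping only squares of couplings in
Eqs.~(\ref{tap2}) and (\ref{S}) gives
\[
b_i\simeq\tfrac12\alpha\beta^2(\hat q^2-q^2),\qquad
\tfrac12\tr(J_iC)\simeq\tfrac12\alpha\beta^2(\hat q-q)^2m_i .
\]
These are the two contributions found in Ref.~\cite{IS}, and they combine into
the reaction term $-\alpha\beta^2q(\hat q-q)m_i$. In general neither
contribution reduces to scalar order parameters, and Eq.~(\ref{tap3}) determines
both from the given couplings.

In conclusion, for bounded neurons at high temperature, the two-cavity
description of three-body interaction does not require a random ensemble. It
holds for every tensor with a small cube diagram, and it closes at the level of
single neurons when the renormalized pair couplings are delocalized. The
three-body threshold $\lambda_0$ and the exponents in the error bounds have not
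been optimized. The theorems do not cover low temperatures, and in particular
they do not cover the retrieval phase of the Hebbian network. We also leave open
whether a bound on $\|J(z)\|$ over the whole ball $|z|\le\sqrt N$ already forces
$\delta\to0$. If it does, Theorem~\ref{thm1} describes, at high temperature,
every three-body interaction whose energy is extensive on the sphere.

\end{document}
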